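# A Short Convergence Analysis of the General Gauss-Type Proximal Point Method, with a Corrected Semilocal Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Alom, Rashid and Dey stated a semilocal convergence theorem for the general Gauss-type proximal point algorithm (GG-PPA), applied to a metrically regular inclusion $0\in T(x)$ in Banach spaces. We show that the theorem is false as stated. We then give a short, self-contained proof of it under one additional inequality, with its closedness and Lipschitz assumptions read on specified balls. The inequality is automatic when the reference point is a solution. It is also automatic when the rate constant $t$ is at most $3/4$, whereas the published argument needs $t\le 1/2$. Examples in the plane show that no weaker condition on the same quantities suffices. The proof uses only the definition of metric regularity and geometric series.

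**Keywords:** Set-Valued Mappings, Metric Regularity, Proximal Point Algorithm, Semilocal and Local Convergence

## 1. Introduction

Let $X$ and $Y$ be Banach spaces and let $T:X\rightrightarrows Y$ be a set-valued mapping. We consider the inclusion

$$0\in T(x), \tag{1}$$

which covers nonlinear equations, complementarity problems and variational inequalities.

The proximal point method for (1) goes back to Martinet [1] and Rockafellar [2]. Aragón Artacho, Dontchev and Geoffroy [3] replaced its linear proximal term by Lipschitz functions $g_k:X\to Y$ with $g_k(0)=0$. The possible steps from $x$ then form the set

$$D^k(x):=\{d\in X: 0\in g_k(d)+T(x+d)\}. \tag{2}$$

For small Lipschitz constants and a start near a solution at which $T$ is metrically regular, they proved that some choice of steps converges. To obtain convergence for every permitted choice, Rashid, Wang and Li [4] (for linear proximal terms) and Alom, Rashid and Dey [5] allowed only steps of nearly minimal length.

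> **Algorithm 1 (GG-PPA; Algorithm 2 of [5])**
>
> **Step 1.** Fix $\eta\ge1$ and $x_0\in X$, and let $k=0$.
>
> **Step 2.** Stop if $0\in D^k(x_k)$.
>
> **Step 3.** Otherwise take any $d_k\in D^k(x_k)$ with $\|d_k\|\le\eta\operatorname{dist}(0,D^k(x_k))$.
>
> **Step 4.** Let $x_{k+1}=x_k+d_k$, increase $k$ by one and return to Step 2.

Theorem 1 of [5] asserts, under hypotheses recalled in Section 3, that every sequence generated from a point near $\bar x$ converges to a solution. Here $\bar x$ need only be an approximate solution. The proof uses four auxiliary results: the equivalence of metric regularity with the Lipschitz-like property of the inverse, the Lyusternik–Graves theorem, the fixed point theorem of Dontchev and Hager [6], and a perturbation lemma of Rashid [7].

That theorem cannot be proved exactly as printed. The last inequality in formula (39) of [5] requires the rate constant $t$ to be at most $1/2$, while the hypotheses give only $t\le1$. We show that divergence can occur for every $t\in(3/4,1]$.

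Our aim is to prove the theorem directly, without any of the four auxiliary results, after adding one inequality, condition (d) below. This condition follows from the original hypotheses when $t\le3/4$ or when the reference value $\bar y\in T(\bar x)$ is zero. It is the weakest sufficient condition on the quantities that it involves.

The iteration in Lemma 1 is the classical one of Lyusternik and Graves [8], in the form used for coincidence points by Arutyunov [9]; see also Dontchev and Frankowska [10]. The difference of two translates of $g_k$, and the bound on the residual by the preceding step, appear in formulas (17) and (40) of [5]. The simplification consists in starting the classical iteration at the current iterate, so that the existence and the length of a step are obtained together. A single nonincreasing quantity, of the kind familiar from contraction arguments, then keeps the iterates in the right ball. We know of no other proof or correction of the theorem.

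Section 2 fixes the notation and assumptions. Section 3 contains the convergence proof, Section 4 the counterexamples, and Section 5 a summary.

## 2. Notations and Preliminary Results

We write $\mathbb B_r(x)$ for the closed ball with center $x$ and radius $r$, and $\operatorname{gph}F$ for the graph of $F$. The distance to the empty set is $+\infty$. The residual of (1) is

$$\rho(x):=\operatorname{dist}(0,T(x)).$$

**Definition 1** Let $\bar y\in F(\bar x)$. The mapping $F:X\rightrightarrows Y$ is *metrically regular on* $\mathbb B_a(\bar x)\times\mathbb B_b(\bar y)$ with constant $M$ if

$$\operatorname{dist}(x,F^{-1}(y))\le M\operatorname{dist}(y,F(x))\quad\text{for all }x\in\mathbb B_a(\bar x),\ y\in\mathbb B_b(\bar y).$$

It is *metrically regular at* $(\bar x,\bar y)$ with constant $M$ if this holds for some $a,b>0$.

Fix $(\bar x,\bar y)\in\operatorname{gph}T$ and $r_x,r_y>0$, and put $U:=\mathbb B_{r_x}(\bar x)\times\mathbb B_{r_y}(\bar y)$. The following standing assumptions are those of [5, Section 3], with the radii specified.

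- **(A1)** $T$ is metrically regular at $(\bar x,\bar y)$ with constant $\kappa>0$.
- **(A2)** Each $g_k$ vanishes at $0$ and is $\lambda$-Lipschitz on a set $O\supseteq\mathbb B_{r_x}(0)$, where $0<\kappa\lambda<1/6$.
- **(A3)** $\operatorname{gph}T\cap U$ is closed.

The ball in (A2) is printed with center $\bar x$ in Theorem 1 of [5]. It has center $0$ in Lemma 4 of [5], on which that proof depends. Local closedness is assumed in [5] without a radius, and Remark 2 below shows that one must be specified. Our counterexamples are independent of both readings.

Put

$$R:=\min\Big\{r_x,\ \frac{r_y-\|\bar y\|}{\lambda}\Big\}. \tag{3}$$

If $R>0$, then $W:=\mathbb B_R(\bar x)\times\mathbb B_{\lambda R}(0)$ is contained in $U$. Hence (A3) gives

$$\overline{\operatorname{gph}T}\cap\operatorname{int}W\subseteq\operatorname{gph}T. \tag{4}$$

Since $g_k(0)=0$, the algorithm stops in Step 2 exactly when $x_k$ solves (1). We then regard the sequence as constant from that index on. We call the algorithm *well defined* if Step 3 can be carried out whenever it is reached.

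## 3. Convergence Analysis of GG-PPA

Assume (A1)–(A3). To treat the semilocal and local results together, consider the following hypothesis for $\sigma\in\{0,1\}$.

**(H$_\sigma$)** For each $k$, the mapping $\sigma g_k(\cdot-\bar x)+T$ is metrically regular on $U$ with constant $M:=\kappa/(1-\sigma\kappa\lambda)$.

Thus (H$_1$) is the regularity hypothesis of [5, Theorem 1], and (H$_0$) is regularity of $T$ itself. Write

$$\theta:=(1+\sigma)\lambda M\in(0,1),\qquad L:=\frac{M}{1-\theta}=\frac{\kappa}{1-(1+2\sigma)\kappa\lambda}.$$

The first lemma bounds the shortest step by the residual.

**Lemma 1** *Suppose that (H$_\sigma$) holds and $\|x-\bar x\|+L\rho(x)<R$. Then, for each $k$,*

$$\operatorname{dist}(0,D^k(x))\le L\rho(x). \tag{5}$$

*If also $\eta>1$ and $0\notin T(x)$, then Step 3 can be carried out at $x$.*

**Proof.** Translate so that $\bar x=0$, and choose $s>\rho(x)$ with $\|x\|+Ls<R$. Put

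$$g:=g_k,\qquad F:=\sigma g+T,\qquad h(z):=\sigma g(z)-g(z-x),\qquad B:=\mathbb B_{Ls}(x).$$

For $z\in B$, both $z$ and $z-x$ lie in $\mathbb B_R(0)\subseteq O$. So $h$ is $(1+\sigma)\lambda$-Lipschitz on $B$. Moreover, $\|h(z)\|$ is at most $\lambda\|x\|$ if $\sigma=1$, and at most $\lambda\|z-x\|$ if $\sigma=0$. In either case $(z,h(z))\in W\subseteq U$, so (H$_\sigma$) applies at this pair.

Starting from $z_0=x$, we construct points $z_j\in B$ with

$$\operatorname{dist}(h(z_j),F(z_j))<s\theta^j. \tag{6}$$

For $j=0$ the left side equals $\rho(x)$. Given $z_0,\dots,z_j$, hypothesis (H$_\sigma$) provides $z_{j+1}$ such that

$$h(z_j)\in F(z_{j+1}),\qquad\|z_{j+1}-z_j\|<Ms\theta^j.$$

Since $\sum_{i\ge0}Ms\theta^i=Ls$, we have $z_{j+1}\in B$. Then $\|h(z_{j+1})-h(z_j)\|<s\theta^{j+1}$, which gives (6) for $j+1$.

The sequence $\{z_j\}$ is Cauchy, with a limit $z\in B$. The points $(z_{j+1},\,h(z_j)-\sigma g(z_{j+1}))$ of $\operatorname{gph}T$ tend to $(z,-g(z-x))$, which lies in $\operatorname{int}W$. By (4), $z-x\in D^k(x)$. Letting $s\downarrow\rho(x)$ proves (5).

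Finally, if the distance in (5) is positive, then $\eta>1$ allows Step 3. If it is zero, then $(x,0)$ is a limit of points $(x+d,-g(d))\in\operatorname{gph}T$, and (4) gives $0\in T(x)$. ∎

The second lemma bounds the next residual by the step and deduces convergence.

**Lemma 2** *Suppose that (H$_\sigma$) holds, $\eta>1$ and $\tau:=\eta\lambda L<1$. Put*

$$V(x):=\|x-\bar x\|+\frac{\eta L}{1-\tau}\,\rho(x).$$

*If $V(x_0)<R$, then Algorithm 1 is well defined and every sequence that it generates from $x_0$ converges to a solution of (1).*

**Proof.** Suppose that $V(x_k)<R$ and $0\notin T(x_k)$. By Lemma 1 a step $d_k$ can be chosen, and every choice satisfies $\|d_k\|\le\eta L\rho(x_k)<R$. Since $-g_k(d_k)\in T(x_{k+1})$,

$$\rho(x_{k+1})\le\lambda\|d_k\|\le\tau\rho(x_k).$$

Therefore

$$V(x_{k+1})\le\|x_k-\bar x\|+\eta L\rho(x_k)\Big(1+\frac{\tau}{1-\tau}\Big)=V(x_k).$$

By induction the algorithm is well defined and $\|d_k\|\le\eta L\rho(x_0)\tau^k$. If it does not stop, then $x_k\to x^*$ for some $x^*$ with $\|x^*-\bar x\|\le V(x_0)<R$. The points $(x_{k+1},-g_k(d_k))$ of $\operatorname{gph}T$ tend to $(x^*,0)$, so $0\in T(x^*)$ by (4). ∎

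For the main result we use the constants of [5],

$$\bar r:=\min\Big\{\frac{2r_y-\lambda r_x}{2},\ \frac{r_x(1-3\kappa\lambda)}{4\kappa}\Big\},\qquad t:=\frac{\eta\kappa\lambda}{1-3\kappa\lambda}.$$

All hypotheses below except (d) are those of [5, Theorem 1].

**Theorem 1** *Let $\eta>1$, and let each $g_k(\cdot-\bar x)+T$ be metrically regular on $U$ with constant $\kappa/(1-\kappa\lambda)$. Assume that*

$$\lim_{x\to\bar x}\operatorname{dist}(\bar y,T(x))=0 \tag{7}$$

*and that, for some $\delta>0$,*

*(a)* $\displaystyle\delta\le\min\Big\{\frac{r_x}{4},\ \frac{\bar r}{2\lambda},\ \frac{r_y}{3\lambda},\ 1,\ \frac{1-\kappa\lambda}{6\kappa\lambda}\Big\}$,

*(b)* $(\eta+3)\kappa\lambda\le1$,

*(c)* $\|\bar y\|<\lambda\delta$,

*(d)* $t\|\bar y\|\le(1-t)\lambda R$.

*Then there is $\hat\delta>0$ such that, for each $x_0\in\mathbb B_{\hat\delta}(\bar x)$, Algorithm 1 is well defined and every sequence that it generates converges to a solution of (1).*

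*Condition (d) follows from the other hypotheses if $\bar y=0$ or $t\le3/4$. In particular, it follows from them if $\eta\le9/4$.*

**Proof.** Condition (b) says that $t\le1$. By (a), $r_x\ge4\delta$ and $r_y\ge\bar r+\lambda r_x/2\ge4\lambda\delta$. With (c), this gives

$$\lambda R>3\lambda\delta>3\|\bar y\|. \tag{8}$$

So (d) holds if $\bar y=0$, and it holds strictly if $t\le3/4$. Also $t<\eta/3$, because $\kappa\lambda<1/6$. This proves the last two assertions.

Suppose that (d) is strict. Then $t<1$. Take $\sigma=1$, so that $\tau=t$. By (7),

$$\limsup_{x\to\bar x}V(x)\le\frac{t\|\bar y\|}{(1-t)\lambda}<R,$$

and Lemma 2 gives the conclusion.

Only the two cases of equality in (d) remain.

*Equality with $\bar y=0$.* By (A1), we may shrink $r_x$ and $r_y$ until (H$_0$) holds. This preserves (A2), (A3) and $R>0$. With $\sigma=0$, condition (b) gives $\tau=\eta\kappa\lambda/(1-\kappa\lambda)<1$, and (7) gives $V(x)\to0$ as $x\to\bar x$. So Lemma 2 applies.

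*Equality with $\bar y\ne0$.* Here $t<1$. Take $\sigma=1$, so that $\eta L\|\bar y\|=(1-t)R$. We can therefore fix $s>\|\bar y\|$ with

$$Ls<R,\qquad\eta(L-M\theta)s<(1-t)R.$$

For $x=x_0$ close enough to $\bar x$, (7) allows this $s$ in the proof of Lemma 1, and there

$$\operatorname{dist}(h(z_1),F(z_1))\le\|h(z_1)-h(z_0)\|\le2\lambda\|x_0-\bar x\|<s\theta^2.$$

We may thus take $z_2=z_1$ and continue from $j=2$, which saves the term $Ms\theta$ of the series. Every permitted first step then satisfies $\|d_0\|\le\eta(L-M\theta)s$. Since $\rho(x_1)\le\lambda\|d_0\|$,

$$V(x_1)\le\|x_0-\bar x\|+\frac{\|d_0\|}{1-t}<R$$

for all $x_0$ close enough to $\bar x$. Lemma 2, started at $x_1$, completes the proof. ∎

When $\bar x$ is a solution, we obtain the local result. The proof of [5, Corollary 1] imposes the stronger restriction $(\eta+3)\kappa\lambda\le1$.

**Corollary 1** *Assume (A1)–(A3) and (7) with $\bar y=0$. If $\eta>1$ and $(\eta+1)\kappa\lambda<1$, then the convergence conclusion of Theorem 1 holds.*

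**Proof.** The argument above for $\bar y=0$ used only (A1)–(A3), (7), $\eta>1$ and $\eta\kappa\lambda/(1-\kappa\lambda)<1$. ∎

## 4. Counterexamples and Numerical Illustration

We now show that (d) can be neither omitted nor relaxed.

**Proposition 1** *Let $t,\lambda,\delta,r_x,r_y$ and $\|\bar y\|$ have any values that are compatible with (a)–(c) and violate (d). Then there are $\kappa$, $\eta$, $T:\mathbb R^2\rightrightarrows\mathbb R$ and $g_k$ that realize these values and satisfy all other hypotheses of Theorem 1, and for which Algorithm 1 can generate an unbounded sequence from $x_0=\bar x=0$. Moreover, $\operatorname{gph}T$ is closed and the $g_k$ are linear.*

**Proof.** It suffices to treat $\lambda=\delta=1$. The general case follows on multiplying the norms of $X$ and $Y$ by $\delta$ and $\lambda\delta$ respectively, which leaves $\kappa\lambda$ and $t$ unchanged. With $c:=\|\bar y\|$, the data satisfy

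$$r_x\ge4,\qquad r_y\ge\tfrac12r_x+2,\qquad0<c<1,\qquad tc>(1-t)R,$$

where $R=\min\{r_x,r_y-c\}>3$. Choose $\kappa\in(0,1/7]$ so small that

$$\eta:=\frac{t(1-3\kappa)}{\kappa}\quad\text{and}\quad p:=\frac{\eta\kappa}{1+\kappa}=t\,\frac{1-3\kappa}{1+\kappa}$$

satisfy $\eta>1$ and $pc>(1-p)R$. Then (a)–(c) hold and $3/4<p<1$. There is also an integer $K$ with $c(p+\dots+p^{K-1})>R$.

Give $X=\mathbb R^2$ the maximum norm, and define

$$f(u,v):=c+u/\kappa,\qquad g_k(u,v):=-v,$$

$$w_k:=cp^{\min\{k,K\}},\qquad v_k:=w_1+\dots+w_k,\qquad x_k:=(\kappa(w_k-c),\,v_k),$$

$$S:=\{(u,v):v\le r_x,\ v-u/\kappa\le r_y\},\qquad C:=S\cup\{x_k:k\ge0\}.$$

Thus $x_0=0$, $f(x_k)=w_k$ and $v_k\to\infty$. In particular, $C$ is closed. Let $T(x)=\{f(x)\}$ for $x\in C$ and $T(x)=\emptyset$ otherwise, and take $(\bar x,\bar y)=(0,c)$.

*The hypotheses hold.* The graph of $T$ is closed, and (A2) holds with $O=X$. Since $T$ agrees with $f$ near $0$, (A1) and (7) hold. To check (H$_1$), put $P:=g_k+T$, and let $(u,v)\in C\cap\mathbb B_{r_x}(0)$ and $|y-c|\le r_y$. The point $(\kappa(y-c+v),v)$ belongs to $S$ and to $P^{-1}(y)$. Its distance from $(u,v)$ is $\kappa\operatorname{dist}(y,P(u,v))$. At points outside $C$ there is nothing to check.

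*The algorithm can generate $\{x_k\}$.* No $x_k$ solves (1), because $w_k>0$. The step

$$d_k:=x_{k+1}-x_k=(\kappa(w_{k+1}-w_k),\,w_{k+1})$$

belongs to $D^k(x_k)$ and has norm $w_{k+1}$. Let $d=(\alpha,\beta)$ be any element of $D^k(x_k)$, so that

$$x_k+d\in C,\qquad\beta=f(x_k+d)=w_k+\alpha/\kappa.$$

We must show that $\|d_k\|\le\eta\|d\|$.

If $k<K$, then $w_k\le(1+1/\kappa)\|d\|$ gives $\|d_k\|=pw_k\le\eta\|d\|$.

If $k\ge K$, then $\|d_k\|=w_K$ and $v_k>R+w_K$. When $x_k+d=x_j$ for some $j$, we have $\beta=w_j\ge w_K$. Otherwise $x_k+d=(u,v)\in S$, and

$$R<v_k=v-\beta=v-u/\kappa-c\le r_y-c.$$

This forces $R=r_x$, so $|\beta|\ge v_k-r_x>w_K$. In both cases $\|d_k\|\le\|d\|$. ∎

**Example 1** Take $\lambda=\delta=1$, $r_x=4$, $r_y=8$, $c=0.9$, $\kappa=1/99$ and $\eta=90$. Then $t=15/16$, $p=0.9$ and $R=4$, and we may take $K=8$. Every hypothesis of [5, Theorem 1] holds, with strict inequality in (b). Table 1 shows that the residual decreases geometrically at first, but the iterates leave $\mathbb B_4(0)$ and then move away at constant speed.

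**Table 1.** A divergent sequence generated by GG-PPA.

| $k$ | 0 | 1 | 2 | 4 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| $\lVert x_k\rVert$ | 0 | 0.810 | 1.539 | 2.786 | 3.795 | 4.226 | 4.613 | 5.001 | 5.388 |
| $\rho(x_k)$ | 0.900 | 0.810 | 0.729 | 0.590 | 0.478 | 0.430 | 0.387 | 0.387 | 0.387 |

The same mapping also satisfies those hypotheses with $r_y=4$, and it is itself metrically regular on $\mathbb B_4(0)\times\mathbb B_4(c)$ with constant $\kappa$. So requiring regularity of $T$ on all of $U$ would not rescue the original statement.

**Remark 1** For $\lambda=\delta=1$ and $r_x=r_y=4$, condition (d) fails exactly when $\|\bar y\|>4(1-t)$. This is compatible with (c) for every $t\in(3/4,1]$, so the number $3/4$ in Theorem 1 is best possible. Proposition 1 chooses $\kappa$ and $\eta$ subject to the given value of $t$. It does not claim that (d) is necessary for each fixed $\eta$ or each individual $T$.

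**Remark 2** Closedness on an unspecified neighborhood of $(\bar x,\bar y)$ cannot replace (A3), however small $t$ is. Let $T$ be the restriction of the above $f$ to $\{f\ne0\}$. Its graph is locally closed at each of its points. Each fiber of $g_k+T$ is a line with one point removed, so (H$_1$) still holds. Yet (1) has no solution.

## 5. Conclusions

Under (A1)–(A3) and the regularity hypothesis, convergence of GG-PPA rests on two estimates: the residual controls the shortest step, and the step controls the next residual. They prove Theorem 1 of [5] with no added inequality when $t\le3/4$ or $\bar y=0$, and in general under condition (d). For all admissible values of $t,\lambda,\delta,r_x,r_y$ and $\|\bar y\|$ that violate (d), the original statement has a counterexample.
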